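# Nearly root-$n$ estimation for diffusion processes with covariates when only the potential of the drift is bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion is observed $n$ times on a fixed interval, and its log-volatility is a sparse linear combination of covariates. The only quantitative assumption on the unknown drift is a bound on its antiderivative near the starting point. Over this class, a constant volatility has no uniformly consistent estimator. We prove that varying covariates restore an almost parametric rate. Suppose that there are polynomially many bounded Itô covariates, nondegenerate jointly with the driving noise, and that the parameter is bounded, has fixed sparsity and has slope bounded away from zero. Then an estimator of Dantzig type has $l_q$ error $n^{-1/2+O(1/\log\log n)}$ in probability for all $q\in[1,\infty]$, uniformly in the drift. For covariates independent of the noise, this is minimax up to the constant in front of $1/\log\log n$.

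## 1 Introduction

This paper asks how much must be known about the drift in order to estimate $\theta$ in the equation
$$X_t=\int_0^t b(X_s)\,ds+\int_0^t\exp(\theta^TZ_s)\,dW_s,\qquad 0\le t\le1. \tag{1}$$
Here $W$ is a standard Brownian motion, $Z$ is a $p$ dimensional covariate process, and $b$ is a nuisance function. The data are the values of $X$ and $Z$ at $t_k=k/n$, $0\le k\le n$. The dimension $p$ may be much larger than $n$, while the true value $\theta_0$ is sparse.

Fujimori and Nishiyama (2016) proposed this model. They removed $b$ from the quasi-likelihood, applied the Dantzig selector of Candès and Tao (2007), and proved $l_q$ consistency under a compatibility condition. Their bounds on the effect of $b$ involve its Lipschitz constant. The drift is likewise a lower order term in Genon-Catalot and Jacod (1993) and Uchida and Yoshida (2013), and the minimax theory of Jacod and Reiss (2014) assumes a uniform bound on it.

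This treatment fails for motion in a rough potential. Let $b(x)=V'(x/h)/(2h)$, where $V$ has period one, and let the volatility be a constant $\sigma=\tau^{-1/2}$. As $h\to0$, the process approaches a Brownian motion with variance parameter
$$\frac1{\tau F_V(\tau)},\qquad F_V(\tau):=\int_0^1e^{\tau V}\int_0^1e^{-\tau V}. \tag{2}$$
This formula goes back to Lifson and Jackson (1962). The closest statistical work is Pavliotis and Stuart (2007). They showed that realized variance estimates $\sigma^2$ when the sampling resolves the scale $h$, and estimates (2) under suitable subsampling. A rough potential can therefore imitate a smaller volatility.

We show that nondegenerate Itô covariates remove this obstruction, provided that the volatility really depends on them. We bound only the antiderivative of $b$, and assume neither periodicity nor separation of scales. Under the conditions of Section 2, which include fixed sparsity and polynomial growth of $p$, we attain the rate $n^{-1/2+C/\log\log n}$. When $Z$ is independent of $W$, no estimator beats $n^{-1/2+c/\log\log n}$, and the selector that ignores the drift is not even uniformly consistent. We know of no earlier uniform consistency result over such a class.

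The reason is that $\tau$ moves with the covariates while the potential stays fixed. The factor $F_V$ is entire and equals one at $\tau=0$, so it can be removed by extrapolation. Reading roughness from temperature dependence is an idea from physics; see Zwanzig (1988) and Hyeon and Thirumalai (2003). The stability of analytic extrapolation is studied, for example, by Demanet and Townsend (2019). A general potential, however, has structure at the scale of a single increment, and then (2) does not describe the data. Our main step is an identity for exit statistics of the sampled process that replaces (2) for every bounded potential (Lemma 4.2).

Section 2 gives the assumptions and the estimator, Section 3 the theorems, and Section 4 the proofs. We write $\|\cdot\|_q$ for the $l_q$ norm, $\|v\|_0$ for the number of non-zero entries of $v$, and $\iota_1,\iota_2$ for the first two unit vectors. We also put
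$$\Delta=1/n,\qquad D=\log n/\log\log n .$$

## 2 Preliminaries

Fix $K\ge2$, $L>0$ and an integer $S\ge2$. All processes are adapted to a filtration $\{\mathcal F_t\}$ which satisfies the usual conditions and for which $W$ is a Brownian motion.

**Assumption 2.1.** We have $2\le p\le n^K$ and $Z^1\equiv1$, and the following conditions hold.

(i) Each $Z^i$ is a continuous Itô process, and both $Z^i$ and its drift coefficient are bounded by $K$. The covariation matrix of $(W,Z^2,\dots,Z^p)$ is $\int_0^t\Sigma_s\,ds$, where $\Sigma$ is continuous and $|\Sigma^{ij}_s|\le K$.

(ii) $v^T\Sigma_0v\ge\|v\|_2^2/K$ whenever $\|v\|_0\le2S+1$.

(iii) $\mathbb P(\sup_{s\le t}|\Sigma^{ij}_s-\Sigma^{ij}_0|\ge x)\le K\exp(-x^2/(Kt))$ for all $i,j$, $x>0$ and $0<t\le1$.

For example, take $Z^i=\tanh(W^i)$, where $(W,W^2,\dots,W^p)$ is a Brownian motion with unit variances whose correlation matrix has smallest eigenvalue bounded away from zero. The covariates may thus be correlated with $W$. No compatibility condition is imposed on their Gram matrix.

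Write $B(x)=2\int_0^xb(y)\,dy$ for the potential. The parameter sets are
$$\Theta_n=\Big\{\theta\in\mathbb R^p:\|\theta\|_0\le S,\ \|\theta\|_1\le K,\ \sum_{i\ge2}|\theta^i|\ge1/K\Big\},$$
$$\mathcal B=\Big\{b\text{ Lipschitz}:\sup_{|x|\le1}|B(x)|\le L\Big\}.$$
Lipschitz continuity makes (1) well posed. Neither the Lipschitz constant nor the size of $b$ is restricted.

Put $U^\theta_t=-2\theta^TZ_t$ and $U=U^{\theta_0}$. These processes take values in $\mathcal U=[-2K^2,2K^2]$. Let $\mathcal H$ be the convex class of functions
$$H(u)=\int e^u\cosh(ye^u)\,\mu(dy),$$
where $\mu$ is a probability measure on $[0,2L]$.

The estimator has a tuning parameter $\xi=\xi_n\in[n^{-1/20},e^{-D}]$. Put
$$\delta=n^{-1/2}\log^2n,\qquad J=\lfloor\xi^5/(10\delta)\rfloor,\qquad M=\lceil\xi^6\sqrt n\rceil,$$
$$N=\lceil\log^6n\rceil,\qquad R=\lceil4\log\log n\rceil,\qquad Q=\exp\sqrt{\log n}.$$

**Exit statistics.** For $1\le j\le J$, let $x_j=(10j-5)\delta$ and $I_j=[x_j-5\delta,x_j+5\delta)$. Divide each $I_j$ into half-open *cells* of length $\delta/M$. Define the tent functions
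$$\varphi_{j,i}(x)=(1-|x-x_j-3i\delta|/\delta)_+,\qquad i=-1,0,1.$$
When $X_{t_k}\in I_j$, put $N_k=N\wedge\min\{l:X_{t_{k+l}}\notin I_j\}$ and
$$E_k=1\{X_{t_{k+N_k}}\ge x_j+5\delta\},\qquad G_k=\sum_{0\le l<N_k}\varphi_{j,0}(X_{t_{k+l}}).$$

**Designs.** A *design* $\mathbf s$ is a list of observation times $s_0\le s_1<\dots<s_{R^2}\le s_0+2\xi^4$ such that $s_0\le1/2$ and the intervals $[s_m,s_m+\xi^6]$, $m\ge1$, are disjoint. For $m\ge1$, let $\bar y_m$ be $(U^\theta_{s_m}-U^\theta_{s_0})/\xi^2$ rounded down to $\xi\mathbb Z$. The design is *admissible for $\theta$* if:

* $|\bar y_m|\le Q$, and $|\bar y_m-\bar y_{m'}|\ge1/Q$ for $m\ne m'$;
* for every cell $A$ and every $m\ge1$, some $t_k\in[s_m,s_m+\xi^6]$ has $X_{t_k}\in A$.

Let $k(A,m)$ be the first such $k$, and put $y_{A,m}=(U^\theta_{t_{k(A,m)}}-U^\theta_{s_0})/\xi^2$.

**Weights.** The following weights interpolate from the visits to a cell to the volatility at time $s_0$. Let $\Phi(y)=(1,y,\dots,y^{R-1})^T$ and $r_0=\Phi(0)$. For $l=1,\dots,R$, define $\omega_{A,m}$, $(l-1)R<m\le lR$, and then $r_l$, by
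$$\sum_{(l-1)R<m\le lR}\omega_{A,m}\Phi(\bar y_m)=r_{l-1},\qquad r_l=r_{l-1}-\sum_{(l-1)R<m\le lR}\omega_{A,m}\Phi(y_{A,m}).$$
Once the numbers $\bar y_m$ are fixed, each weight depends only on the past.

**The estimator.** Put
$$(\hat e_{j,i},\hat g_{j,i})=-\sum_A\Big(\int_A\varphi_{j,i}'\Big)\sum_{m=1}^{R^2}\omega_{A,m}\,(E_{k(A,m)},G_{k(A,m)}).$$
For triples $e,g$ indexed by $-1,0,1$, define
$$\Psi(e,g)=\frac{\Delta}{2\delta^2}\,e_0\Big(\frac{g_{-1}}{e_{-1}}-\frac{g_1}{e_1}\Big),\qquad \hat H(\theta,\mathbf s)=\frac1J\sum_{j=1}^J\Psi(\hat e_{j,\cdot},\hat g_{j,\cdot}),$$
with $\Psi=0$ if a denominator vanishes. Take an $n^{-1}$-net $\Theta_n^*\subset\Theta_n$ in the $l_1$ norm, of size polynomial in $n$. With $\gamma_n=n^{-1/2}\xi^{-7}$, set
$$\mathcal C_n=\Big\{\theta\in\Theta_n^*:\min_{H\in\mathcal H}\ \max_{\mathbf s\text{ admissible for }\theta}|\hat H(\theta,\mathbf s)-H(U^\theta_{s_0})|\le\gamma_n\Big\},$$
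$$\hat\theta_n=\mathop{\rm arg\,min}_{\theta\in\mathcal C_n}\|\theta\|_1 .$$
An empty maximum is zero. Ties are broken in a fixed order, and $\hat\theta_n=0$ if $\mathcal C_n$ is empty.

## 3 The $l_q$ rate of the estimator

**Theorem 3.1.** *Let Assumption 2.1 hold. For every $\epsilon>0$ there is $\kappa=\kappa(\epsilon,K,L,S)\ge1$ with the following property. If $n^{-1/20}\le\xi_n\le n^{-\kappa/\log\log n}$ for large $n$, then for all $q\in[1,\infty]$,*
$$\limsup_{n\to\infty}\ \sup_{\theta_0\in\Theta_n}\ \sup_{b\in\mathcal B}\ \mathbb P\big(\|\hat\theta_n-\theta_0\|_q>n^{-1/2}\xi_n^{-9}\big)\le\epsilon .$$

The largest permitted $\xi_n$ gives the rate $n^{-1/2+9\kappa/\log\log n}$. The choice $\xi_n=n^{-1/\sqrt{\log\log n}}$ gives error at most $n^{-1/2+o(1)}$ with probability tending to one.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $Z$ be independent of $W$. There are $c_1,c_2,c_3>0$ for which the following statements hold. The infima are over all measurable functions of $(X_{t_k})_{k\le n}$ and the whole path of $Z$.*

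(i) *For both $i=1$ and $i=2$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{\theta_0\in\Theta_n}\ \sup_{b\in\mathcal B}\ \mathbb P\big(|\tilde\theta^i-\theta_0^i|\ge n^{-1/2+c_1/\log\log n}\big)\ge\frac12 .$$

(ii) *A constant volatility has no uniformly consistent estimator: for every $n$,*
$$\inf_{\tilde\theta}\ \max_{\theta_0\in\{0,\,-2c_2\iota_1\}}\ \sup_{b\in\mathcal B}\ \mathbb P\big(|\tilde\theta^1-\theta_0^1|\ge c_2\big)\ge\frac12 .$$

(iii) *Let $\mathcal C_n^0$ be the constraint set of Fujimori and Nishiyama (2016), with any tuning parameter tending to zero. For any sequence $\theta_0\in\Theta_n$,*
$$\sup_{b\in\mathcal B}\ \mathbb P\big(\|\theta-\theta_0\|_1>c_3\text{ for all }\theta\in\mathcal C_n^0\big)\to1 .$$

For independent covariates, the minimax rate is therefore $n^{-1/2}\exp(\Theta(\log n/\log\log n))$ in every $l_q$ norm, at any fixed error probability below $1/2$. In particular, the parametric rate is not attainable even up to a power of $\log n$.

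We do not identify the constant in the exponent. The estimator uses $K$, $L$ and $S$. It is built to establish the rate and is not intended for practical sample sizes.

## 4 Proofs

Unless stated otherwise, $c,C>0$ depend only on $K,L,S$, and $n$ is large. The symbol $\Lambda$ denotes a quantity $Q^{CR}$, where $C$ may change from line to line. It dominates every power of $\log n$. Also $\Lambda=e^{o(D)}$, so $\Lambda\xi\to0$.

A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All estimates in Sections 4.1–4.4 are uniform in $\theta_0$, $b$ and $\xi$.

### 4.1 The diffusion with frozen covariates

Modify $B$ outside $[-1,1]$ so that $B'$ remains Lipschitz and $|B|\le L+1$. For $\tau=e^u$, put
$$\pi_u=e^{\tau B},\qquad \mathcal L_uf=\frac{(\pi_uf')'}{2\tau\pi_u}.$$
On $[-1,1]$, this is the generator of (1) with $U$ frozen at $u$. Let $P_t^u$ be its semigroup.

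The bi-Lipschitz substitution $z=\int_0^x\pi_u$ turns $\mathcal L_u$ into $(2\tau)^{-1}\partial_z\pi_u^2\partial_z$. By Aronson (1967), the heat kernel of a uniformly elliptic operator in divergence form has two-sided Gaussian bounds that depend only on the ellipticity constants. Thus the transition density satisfies
$$ct^{-1/2}e^{-C(x-y)^2/t}\le p^u_t(x,y)\le Ct^{-1/2}e^{-c(x-y)^2/t},\qquad u\in\mathcal U. \tag{3}$$

We also need bounds for complex $u$. Bounds of this kind are due to Auscher, McIntosh and Tchamitchian (1998). We prove the version we use.

**Lemma 4.1.** *Let $f$ be bounded and measurable.*

(i) *The map $u\mapsto P_t^uf$ extends holomorphically to the complex $c$-neighbourhood of $\mathcal U$, where*
$$\|P^u_tf\|_\infty+\sqrt t\,\|(P_t^uf)'\|_\infty\le C\|f\|_\infty .$$

(ii) *For $u\in\mathcal U$ and $P=P^u_\Delta$, there is a linear operator $\Gamma$ with*
$$-\Delta\mathcal L_uPf=\Gamma(f-Pf),\qquad |\Gamma f(x)|\le C\|f\|_\infty e^{-c\sqrt n\,{\rm dist}(x,\,{\rm supp}f)} .$$
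*If $f$ has compact support, then $\int\pi_u\Gamma f=\int\pi_uf$.*

**Proof.** Choose the neighbourhood so that $\pi_u$ and $\tau\pi_u$ have arguments in $[-\pi/16,\pi/16]$. Let $|\arg\lambda|\le3\pi/4$ and $w(x)=\exp(-c|\lambda|^{1/2}|x-x_0|)$. The weak form of $(\lambda-\mathcal L_u)v=f$ is
$$\int\pi_uv'(w\bar\phi)'+2\tau\lambda\int\pi_uv\bar\phi w=2\tau\int\pi_uf\bar\phi w,\qquad \phi\in H^1(w\,dx).$$
Take $\phi=v$ and multiply by $e^{-i\arg\lambda/2}$. For small $c$, the term containing $w'$ can be absorbed, and the real part of the left side is at least $c'\int(|v'|^2+|\lambda||v|^2)w$. The Lax–Milgram theorem gives a unique solution, holomorphic in $u$, with
$$\int(|v'|^2+|\lambda||v|^2)w\le C|\lambda|^{-1}\int|f|^2w .$$
The solution does not depend on $x_0$. Apply the Sobolev inequality on an interval of length $|\lambda|^{-1/2}$ to $v$ and to $\pi_uv'$, whose derivative is $2\tau\pi_u(\lambda v-f)$. This gives
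$$|\lambda||v(x_0)|+|\lambda|^{1/2}|v'(x_0)|\le C\|f\|_\infty e^{-c|\lambda|^{1/2}{\rm dist}(x_0,\,{\rm supp}f)} . \tag{4}$$

Hence $\mathcal L_u$ is uniformly sectorial on $L^\infty$. Represent $P^u_t$ as $(2\pi i)^{-1}\int e^{t\lambda}(\lambda-\mathcal L_u)^{-1}d\lambda$. The contour consists of the arc $|\lambda|=1/t$, $|\arg\lambda|\le3\pi/4$, and the two outward rays from its ends. Then (4) gives (i).

For (ii), take $t=\Delta$ and replace $e^{\Delta\lambda}$ by $\psi(\Delta\lambda)$, where $\psi(z)=z/(1-e^{-z})$. This function is holomorphic inside the contour and decays exponentially along the rays. Call the resulting operator $\Gamma$. The identity follows from $\psi(z)(1-e^z)=-ze^z$, and the decay follows from (4). Finally, integrating the resolvent equation gives $\int\pi_uv=\lambda^{-1}\int\pi_uf$, and $\psi(0)=1$. ∎

For $x\in I_j$, let $e_j(x,u)$ and $g_j(x,u)$ be the expectations of the two exit statistics for the Markov chain with kernel $P^u_\Delta$ started at $x$. Put
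$$(e_{j,i}(u),g_{j,i}(u))=-\int\varphi'_{j,i}(x)\,(e_j(x,u),g_j(x,u))\,dx .$$
These quantities depend on the overshoot of the chain at the ends of $I_j$. The next lemma shows that this dependence cancels in $\Psi$.

**Lemma 4.2.**

(i) *The functions $e_j,g_j$ are holomorphic in $u$ and bounded by $CN$ within distance $1/N$ of $\mathcal U$. For $u\in\mathcal U$ they are Lipschitz in $x\in I_j$, with constant $CN\sqrt n$.*

(ii) *For $u\in\mathcal U$ we have $e_{j,i}(u)\ge c$, and $\Psi(e_{j,\cdot}(u),g_{j,\cdot}(u))$ differs negligibly from*
$$H_j(u):=\frac{\tau}{\delta^2}\int\varphi_{j,0}\,e^{\tau B}\int\varphi_{j,0}\,e^{-\tau B}.$$
*Moreover $H_j\in\mathcal H$.*

**Proof.** (i) With $P=P^u_\Delta$,
$$e_j=\sum_{l=1}^N(1_{I_j}P)^l\,1_{[x_j+5\delta,\infty)},\qquad g_j=\sum_{l=0}^{N-1}(1_{I_j}P)^l\varphi_{j,0}.$$
Lemma 4.1(i) and Cauchy's estimate give $\|P^u_\Delta\|\le1+C/N$ within distance $1/N$ of $\mathcal U$. This proves the first claim. The gradient bound in Lemma 4.1(i) proves the second.

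(ii) By (3), the chain is outside $I_j$ after $\lceil\log^4n\rceil$ steps with probability at least $c$, from any starting point. So the exit index has mean at most $C\log^4n$, and removing the truncation at $N$ has a negligible effect. Let $e,g$ be the untruncated expectations, defined on all of $\mathbb R$. Then
$$e-Pe=0,\qquad g-Pg=\varphi_{j,0}\qquad\text{on }I_j .$$

Apply Lemma 4.1(ii), and recall that $\sqrt n\,\delta=\log^2n$. On $|x-x_j|\le4\delta$, up to negligible errors,
$$(\pi_u(Pe)')'=0,\qquad (\pi_u(Pg)')'=-2\tau\Delta^{-1}\pi_u\Gamma\varphi_{j,0}.$$
The integral of $|\Gamma\varphi_{j,0}|$ over $|x-x_j|\ge2\delta$ is negligible. Hence, again up to negligible errors, $\pi_ue'$ is a constant $f_0$ on $|x-x_j|\le4\delta$. Likewise $\pi_ug'$ is a constant $f_{\pm1}$ on the support of $\varphi_{j,\pm1}$, and
$$f_{-1}-f_1=2\tau\Delta^{-1}\int\pi_u\varphi_{j,0}.$$
Integration by parts gives, with the same accuracy,
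$$e_{j,i}=f_0\int\frac{\varphi_{j,i}}{\pi_u},\qquad g_{j,\pm1}=f_{\pm1}\int\frac{\varphi_{j,\pm1}}{\pi_u}.$$
Substitution in $\Psi$ yields $H_j$, once we know that $e_{j,i}\ge c$.

To see this, note that the scale function $s(x)=\int_0^x\pi_u^{-1}$ maps the chain to a martingale. Summing fourth moments of increments up to the exit shows that the mean overshoot is at most $C(\Delta^2\log^4n)^{1/4}=o(\delta)$. By optional stopping,
$$e(x)=\frac{s(x)-s(x_j-5\delta)}{s(x_j+5\delta)-s(x_j-5\delta)}+o(1)\qquad\text{on }I_j .$$
Since $c\le s'\le C$, we obtain $e_{j,i}\ge c$.

Finally, $H_j\in\mathcal H$, with $\mu$ the law of $|B(x)-B(x')|$ for independent $x,x'$ of density $\varphi_{j,0}/\delta$. ∎

We now return to (1) and remove the drift as in Zvonkin (1974). For $|x|\le1/2$, put
$$Y^x_t=\int_x^{X_t}\pi_{U_t}(y)^{-1}dy .$$
The terms containing $b$ cancel in Itô's formula. As long as $|X_t|\le1$,
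$$dY^x_t=e^{-U_t/2}\pi_{U_t}(X_t)^{-1}dW_t+O(|X_t-x|)\,dU_t+O(1)\,dt . \tag{5}$$
Also $c|X_t-x|\le|Y_t^x|\le C|X_t-x|$.

**Lemma 4.3.**

(i) *Let $T$ be a stopping time, and let $t\in(0,2\Delta]$ be $\mathcal F_T$-measurable with $T+t\le1$. On $\{|X_T|\le1/2\}$, the conditional law of $X_{T+t}$ given $\mathcal F_T$ is within $C/\sqrt n$ of $P_t^{U_T}(X_T,\cdot)$ in total variation.*

(ii) *For $k\le n-N$, on $\{X_{t_k}\in I_j\}$, the vector $\mathbb E[(E_k,G_k)\mid\mathcal F_{t_k}]$ is within $\Lambda/\sqrt n$ of $(e_j,g_j)(X_{t_k},U_{t_k})$.*

**Proof.** (i) Let $f$ be continuous with $|f|\le1$, and put $v(s,x,u)=P^u_{t-s}f(x)$. Lemma 4.1 and Cauchy's estimate give
$$|\partial_uv|+|\partial_u^2v|\le C,\qquad |\partial_x\partial_uv|\le C(t-s)^{-1/2}.$$
Since $(\partial_s+\mathcal L_u)v=0$, the bounded process $v(s,X_{T+s},U_{T+s})$ has drift $O((t-s)^{-1/2})$ until $X$ leaves $[-1,1]$. By (5) with $x=X_T$, this exit precedes $T+t$ with conditional probability at most $C\Delta$. Taking conditional expectations proves (i).

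(ii) Replace the true transitions by $P_\Delta^{U_{t_k}}$ one at a time. Only transitions that start in $I_j$ matter. By (i) and Lemma 4.1(i), the replacement at step $l$ costs at most
$$CN\big(n^{-1/2}+\mathbb E[|U_{t_{k+l}}-U_{t_k}|\mid\mathcal F_{t_k}]\big).$$
The total is at most $CN^{5/2}/\sqrt n$. ∎

### 4.2 A stochastic inequality for the estimating function

By the exponential inequality for continuous martingales, w.o.p.
$$\|Z_t-Z_s\|_\infty\le(|t-s|\vee\Delta)^{1/2}\log n\qquad\text{for all }s,t. \tag{6}$$

**Lemma 4.4.** *Suppose that (6) holds and that $\mathbf s$ is admissible for $\theta\in\Theta_n^*$. Then $|\omega_{A,m}|\le\Lambda$. If $f$ is holomorphic and bounded by $CN$ on the disc of radius $1/N$ about $U_{s_0}$, then*
$$\Big|\sum_m\omega_{A,m}f(U_{t_{k(A,m)}})-f(U_{s_0})\Big|\le\Lambda\big(n^{-1}+\xi^2\|\theta-\theta_0\|_1\big).$$

**Proof.** By Lagrange's formula, each Vandermonde matrix in the definition of the weights has an inverse of norm at most $\Lambda$. By (6), $|y_{A,m}-\bar y_m|\le C\xi\log n$. Therefore
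$$\|r_l\|_1\le\Lambda\xi\|r_{l-1}\|_1\le e^{-D/2}\|r_{l-1}\|_1 .$$
This bounds the weights and gives $\|r_R\|_1\le n^{-2}$.

We have $\sum_m\omega_{A,m}\Phi(y_{A,m})=\Phi(0)-r_R$. A Taylor expansion of degree $R-1$ yields
$$\Big|\sum_m\omega_{A,m}f(U_{s_0}+\xi^2y_{A,m})-f(U_{s_0})\Big|\le\Lambda\big(n^{-2}+(2NQ\xi^2)^R\big)\le n^{-1}.$$
By (6), $U_{t_{k(A,m)}}$ differs from $U_{s_0}+\xi^2y_{A,m}$ by at most $C\xi^2\|\theta-\theta_0\|_1\log n$. Between these points $|f'|\le CN^2$, and the claim follows. ∎

Put $\bar H=J^{-1}\sum_jH_j\in\mathcal H$.

**Lemma 4.5.** *W.o.p., for all $\theta\in\Theta_n^*$ and all designs admissible for $\theta$,*
$$|\hat H(\theta,\mathbf s)-\bar H(U_{s_0})|\le\Lambda\big(M^{-1}+\xi^2\|\theta-\theta_0\|_1\big).$$

**Proof.** Let $a_k\in[-1,1]$ be $\mathcal F_{t_k}$-measurable, and non-zero for at most $m_0$ indices. Split the indices into residue classes modulo $N$ and apply the Azuma–Hoeffding inequality in each class. With probability at least $1-2Ne^{-Q^2/2}$,
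$$\Big|\sum_ka_k\big(G_k-\mathbb E[G_k\mid\mathcal F_{t_k}]\big)\Big|\le N^2Q\sqrt{m_0}. \tag{7}$$
The same holds for $E_k$.

There are at most $\exp(CR^2\log n)$ possible values of $(\theta,\mathbf s,\bar y)$. Fix one of them deterministically. Run the recursion for the weights, replacing a weight by zero if it is undefined or exceeds the bound of Lemma 4.4. The weight attached to index $k$ is then $\mathcal F_{t_k}$-measurable. On (6), these are the actual weights whenever $\mathbf s$ is admissible and $\bar y$ is the realized vector. By a union bound, the applications of (7) below hold w.o.p. for all these values and all $j$.

Let $z_j=(e_{j,\cdot},g_{j,\cdot})(U_{s_0})$, let $\hat z_j$ be its estimate, and put $\beta=M^{-1}+\xi^2\|\theta-\theta_0\|_1$. We approximate $\hat z_j$ in three steps.

1. Replace each exit statistic by its conditional mean, and call the resulting error $\mathcal N_j$.
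2. Replace that mean by the average of $(e_j,g_j)(\cdot,U_{t_k})$ over the cell. By Lemmas 4.3(ii) and 4.2(i), this costs $\Lambda/M$.
3. Apply Lemma 4.4 to the cell averages.

Since $\varphi_{j,i}'$ is constant on cells, we obtain
$$\hat z_j=z_j+\mathcal N_j+O(\Lambda\beta).$$
The vector $\mathcal N_j$ has at most $6MR^2$ terms, with coefficients bounded by $\Lambda/M$. So (7) gives $|\mathcal N_j|\le\Lambda M^{-1/2}$.

By Lemma 4.2, the first two derivatives of $\Psi$ are bounded by $\Lambda$ between $z_j$ and $\hat z_j$. Hence
$$\hat H(\theta,\mathbf s)-\bar H(U_{s_0})=\frac1J\sum_j\nabla\Psi(z_j)\cdot\mathcal N_j+O(\Lambda\beta).$$
The gradients are $\mathcal F_{s_0}$-measurable. So (7) applies to the whole sum and bounds it by $\Lambda(JM)^{-1/2}$. Since $J\ge M$, the proof is complete. ∎

### 4.3 Local time and the existence of designs

Let
$$\mathcal V=\{v\in\mathbb R^p:v^1=0,\ \|v\|_0\le2S,\ \|v\|_1=1\}.$$
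Let $v_0\in\mathcal V$ be the normalization of $\theta_0-\theta_0^1\iota_1$.

For a small constant $c_*$, let $\zeta=\frac12\wedge\inf\{t:|X_t|=c_*\}$. For $v\in\mathcal V$, let $\zeta_v$ be the minimum of $\zeta$ and the first time at which $|\Sigma^{ij}_t-\Sigma_0^{ij}|=c_*$ for some $i,j\in\{1\}\cup{\rm supp}\,v$. By (5) and Assumption 2.1, we can choose $c_*$ with two properties:

* before $\zeta$, each $Y^x$ with $|x|\le c_*$ has bounded drift and variance rate in $[c,C]$;
* before $\zeta_v$, the covariance rate of $(Y^0,v^TZ)$ has eigenvalues in $[c,C]$.

Equation (5) and Assumption 2.1(iii) also give
$$\mathbb P(\zeta_v\le t)\le Ct,\qquad \mathbb P\big(\min_{v\in\mathcal V}\zeta_v\le2\xi^2\big)\to0. \tag{8}$$

Let $\ell^x$ be the local time of $Y^x$ at zero, viewed as a measure in time. It is carried by $\{t:X_t=x\}$. Write $\ell=\ell^0$.

**Lemma 4.6.** *There is a constant $\alpha\in(0,1)$ with the following property. Let $T$ be a stopping time, $0<\rho\le1$, $|x|\le c_*$ and $I=[T,T+\rho^2]$.*

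(i) *We have $\mathbb E[\ell^x(I\cap[0,\zeta])\mid\mathcal F_T]\le C\rho$.*

(ii) *On $\{X_T=0\}$, for $a>0$ and a standard normal variable $\mathcal G$,*
$$\mathbb P\big(T+\rho^2\le\zeta,\ \ell^x(I)\le a\rho\mid\mathcal F_T\big)\le\mathbb P\big(|\mathcal G|\le C(a+|x|/\rho+\rho)\big).$$

(iii) *For $v\in\mathcal V$, $r>0$ and $\mathcal F_T$-measurable $y$,*
$$\mathbb E\big[\ell\{t\in I:t\le\zeta_v,\ |v^TZ_t-y|\le r\}\mid\mathcal F_T\big]\le Cr^\alpha\rho^{1-\alpha}.$$

**Proof.** Before $\zeta$, Tanaka's formula reads
$$\ell^x([T,t])=|Y_t^x|-|Y^x_T|+\mathcal M_t+O(t-T),$$
where the martingale $\mathcal M$ starts from zero at $T$ and has variance rate in $[c,C]$. This proves (i). The event in (ii) forces $\sup_I\mathcal M\le a\rho+C|x|+C\rho^2$. A time change and the reflection principle prove (ii).

For (iii), apply Itô's formula to $|z_t|^{1-\alpha}$, where $z_t=(|Y^0_t|+r,\ v^TZ_t-y)$. The Hessian of $|z|^{1-\alpha}$ has eigenvalues $(1-\alpha)|z|^{-1-\alpha}$ and $-\alpha(1-\alpha)|z|^{-1-\alpha}$. If $\alpha$ is small, ellipticity makes the $dt$ coefficient at least
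$$c|z|^{-1-\alpha}-C|z|^{-\alpha}\ge-C' .$$
The $d\ell$ coefficient is $(1-\alpha)r|z|^{-1-\alpha}\ge0$, and it is at least $cr^{-\alpha}$ when $|v^TZ_t-y|\le r$. The expected increase of $|z|^{1-\alpha}$ over $I\cap[0,\zeta_v]$ is at most $C\rho^{1-\alpha}$, because $|z'|^{1-\alpha}-|z|^{1-\alpha}\le|z'-z|^{1-\alpha}$. This proves (iii). ∎

We use Khasminskii's argument. If the conditional mean of the remaining increase of a continuous increasing process is at most $m$ at every stopping time, then its total increase exceeds $2km$ with probability at most $2^{-k}$. Apply this to (i) and (iii) on nets of polynomial size, treating each support of $v$ separately. W.o.p.,
$$\ell^x([t,t+\rho^2]\cap[0,\zeta])\le\rho\log^2n, \tag{9}$$
$$\ell\{s\in[t,t+\rho^2]:s\le\zeta_v,\ |v^TZ_s-y|\le r\}\le r^\alpha\rho^{1-\alpha}\log^2n . \tag{10}$$
These hold for all $t$ and $y$, all $v\in\mathcal V$, all $r,\rho\in[1/n,1]$, and all left endpoints $x$ of cells, including $x=0$.

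Call a time $t$ *good* if $\ell([t,t+\xi^4])\ge\xi^2/\log n$.

**Lemma 4.7.** *W.o.p., the following holds for every $v\in\mathcal V$ and every good $t$ with $t+2\xi^4\le\zeta_v$. There is a design with $|s_0-t|\le\Delta$ that is admissible for all $\theta\in\Theta_n^*$ within $l_1$ distance $1/Q$ of the span of $v$ and $\iota_1$.*

**Proof.** Call an observation time $s\le\zeta-\xi^6$ *rich* if $\ell([s,s+\xi^6/2])\ge\xi^5\log^4n$. We first show that w.o.p., for every rich $s$, each cell contains an observation from $[s,s+\xi^6]$.

Fix $s$ and a cell $A$ with left endpoint $x$. Then $|x|\le\xi^5$. Consider the successive zeros of $X$ from time $s$ on, waiting $\xi^{10}$ after each before taking the next. If $s$ is rich, (9) shows that at least $\log^2n$ of them lie in $[s,s+\xi^6/2]$. Apply Lemma 4.6(ii) at these times, with $\rho=\xi^5$ and $a=1$. Apart from an event of probability $e^{-c\log^2n}$, richness then implies
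$$\ell^x([s,s+\xi^6/2+\xi^{10}])\ge\xi^5.$$

By (9), this interval contains at least $\xi^5/(2\delta)$ successive hitting times of $x$ spaced by at least $2\Delta$. After each of them, take the first observation at least $\Delta$ later. By (3) and Lemma 4.3(i), it falls in $A$ with conditional probability at least
$$c\sqrt n\,\delta/M-C/\sqrt n\ge c'\sqrt n\,\delta/M .$$
The probability that this many trials occur and all fail is at most $\exp(-c\xi^5\sqrt n/M)\le e^{-c'/\xi}$. A union bound over $s$ and $A$ proves the assertion.

Now let $t$ be as in the lemma, and let $s_0$ be the last observation time not after $t$. Cover $[t,t+\xi^4]$ by at most $C\xi^{-2}$ intervals $[s,s+\xi^6/2]$, with observation times $s\in[s_0,t+\xi^4]$. Those with $s$ not rich carry local time at most $C\xi^3\log^4n$. So those with $s$ rich carry at least $\xi^2/(2\log n)$.

Put $r=\xi^2Q^{-1/2}$. Take a maximal family of these rich $s$ whose values $v^TZ_s$ are $r$-separated. By maximality and (6), on all the rich intervals $v^TZ$ stays within $2r$ of one of the chosen values. By (10), each chosen value accounts for local time at most $2\xi^2Q^{-\alpha/2}\log^2n$ in $[t,t+\xi^4]$. So the family has at least $R^2$ members. By (6), they are more than $\xi^6$ apart.

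Take $R^2$ of them as $s_1<\dots<s_{R^2}$. For $\theta$ as in the statement, the coefficient of $v$ is at least $1/(2K)$ in absolute value. Thus $|\bar y_m|\le C\log n\le Q$, and for $m\ne m'$,
$$|\bar y_m-\bar y_{m'}|\ge K^{-1}Q^{-1/2}-CQ^{-1}\log n-2\xi\ge Q^{-1}. \qquad∎$$

**Lemma 4.8.** *For each $\epsilon>0$ there is $C_\epsilon$ such that the following hold with probability at least $1-\epsilon-o(1)$.*

(i) *Time $0$ is good. For every $v\in\mathcal V$, some good $t\le\xi^2$ satisfies $|v^T(Z_t-Z_0)|\ge\xi/Q$.*

(ii) *The set $\{U_t:t\text{ good},\ t+2\xi^4\le\zeta_{v_0}\}$ carries a probability measure $\nu$ with*
$$\iint\log^+\frac1{|u-u'|}\,\nu(du)\nu(du')\le C_\epsilon . \tag{11}$$

**Proof.** Apply Lemma 4.6(ii) at the inverse local times, integrate over the level of local time, and use Lemma 4.6(i). This gives
$$\mathbb E\,\ell\{t\le\rho^2:t\text{ not good},\ t+\xi^4\le\zeta\}\le C\rho/\log n . \tag{12}$$

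By (8) and Lemma 4.6(ii), with probability tending to one, time $0$ is good and $\ell([0,\xi^2])\ge\xi/\sqrt{\log n}$. By (12), the times that are not good carry a fraction $o_P(1)$ of this mass. By (10), the times with $|v^T(Z_t-Z_0)|\le\xi/Q$ carry at most $\xi Q^{-\alpha}\log^2n$, simultaneously for all $v$. This proves (i).

For (ii), fix $\rho$ so small that $\zeta_{v_0}>2\rho^2$ and $\ell([0,\rho^2])\ge\rho^2$ with probability at least $1-\epsilon/2$. By (12), the good times carry all but $o_P(1)$ of this mass. Lemma 4.6(iii), applied at the inverse local times, gives
$$\mathbb E\iint_{[0,\zeta_{v_0}]^2}1\{|U_t-U_s|\le r\}\,\ell(ds)\ell(dt)\le Cr^\alpha .$$
Integrate against $dr/r$ over $(0,1)$ and apply Markov's inequality. We may then take for $\nu$ the image under $U$ of the normalized restriction of $\ell$ to the good times in $[0,\rho^2]$. ∎

### 4.4 Stability of the extrapolation

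The next lemma is an inequality of Turán type. Nazarov (1993) proved such inequalities on sets of positive Lebesgue measure. Here we have only the energy bound (11). Let $\|f\|$ denote the supremum of $|f|$ on the complex disc $|z|\le\rho_0:=2K^2+1$.

**Lemma 4.9.** *Let $\nu$ be a probability measure on $\mathcal U$ satisfying (11). Let $H,\tilde H\in\mathcal H$, $1/C_0\le a_1\le C_0$, $|a_0|\le C_0$ and $\beta\ge1/n$. If*
$$|H(u)-\tilde H(a_1u+a_0)|\le\beta\qquad\text{on }{\rm supp}\,\nu,$$
*then, with $C$ depending also on $C_0$ and $C_\epsilon$,*
$$\|H-\tilde H(a_1\cdot+a_0)\|+|a_1-1|+|a_0|\le e^{CD}\beta .$$

**Proof.** We begin with the Bernstein–Walsh inequality: every polynomial $P$ of degree at most $d$ satisfies
$$\|P\|\le C_1^d\sup_{{\rm supp}\,\nu}|P| . \tag{13}$$
To verify it, restrict $\nu$ to the closed set on which $\int\log^+(1/|u-u'|)\,\nu(du')\le2C_\epsilon$. This set has mass at least $1/2$. Let $\nu'$ be the normalized restriction. Comparing $w\in\mathbb C$ with the nearest point of ${\rm supp}\,\nu'$ shows that $\int\log|u-w|\,\nu'(du)\ge-C$. Considering $|w|\le2\rho_0$ and $|w|>2\rho_0$ separately, we get
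$$\log\sup_{|z|\le\rho_0}|z-w|\le C+\int\log|u-w|\,\nu'(du).$$
Summing over the roots of $P$ gives (13).

Each member of $\mathcal H$ has the form $\sum_{j\ge0}h_je^{(2j+1)u}$, with $h_0=1$ and $0\le h_j\le(2L)^{2j}/(2j)!$. Truncate both series at $m=\lceil D\rceil$. The error on the disc is at most $(C/m)^{2m}\le1/n$. The truncated difference $f$ is a sum of at most $2m+2$ exponentials with distinct exponents $\lambda_i\in[0,Cm]$, and $|f|\le2\beta$ on ${\rm supp}\,\nu$.

Cauchy's estimate gives, for $i\le2m+2$ and any $\lambda'_1,\dots,\lambda'_i\in[0,Cm]$,
$$|(\partial-\lambda'_1)\cdots(\partial-\lambda'_i)f(0)|\le(Cm)^i\|f\| . \tag{14}$$
Interpolate $\lambda\mapsto\lambda^l$ at the exponents of $f$ by Newton's formula. Its divided difference of order $i$ is at most $\binom li(Cm)^{l-i}$. So (14) yields $|f^{(l)}(0)|\le(Cm)^l\|f\|$ for every $l$.

The Taylor polynomial of $f$ of degree $d\ge C_2m$ therefore has error at most $(C_2m/d)^d\|f\|$ on the disc. By (13),
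$$\|f\|\le2C_1^d\big(\beta+(C_2m/d)^d\|f\|\big).$$
Taking $d=\lceil4C_1C_2m\rceil$ gives $\|f\|\le e^{CD}\beta$. This bounds the first term in the conclusion.

Now let
$$q(\lambda)=\prod_{j=1}^m(\lambda-2j-1)(\lambda-(2j+1)a_1).$$
Then $q(\partial)f(u)=q(1)e^u-e^{a_0}q(a_1)e^{a_1u}$. By (14),
$$|q(1)-e^{a_0}q(a_1)|+|q(1)-a_1e^{a_0}q(a_1)|\le(Cm)^{2m+1}\|f\| .$$
For $a_*=\min(1,a_1)$, we have $|q(a_*)|\ge(2a_*)^{2m}(m!)^2\ge(cm)^{2m}$. Eliminating either $q(1)$ or $q(a_1)$ gives $|a_1-1|\le e^{CD}\beta$. Finally,
$$|1-e^{a_0}|\,|q(a_*)|\le|q(1)-e^{a_0}q(a_1)|+C|q(1)-q(a_1)|,$$
and $|q(1)-q(a_1)|\le(Cm)^{2m}|a_1-1|$. Hence $|a_0|\le e^{CD}\beta$. ∎

### 4.5 The homogenized experiment

In this subsection $Z$ is independent of $W$. Fix $n$ and $\theta$ with $\|\theta\|_1\le K$, and put $\tau_t=\exp(U^\theta_t)$. Let $V$ be smooth with period one, $V(0)=0$ and $|V|\le L$. Then $b_h(x)=V'(x/h)/(2h)$ belongs to $\mathcal B$.

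Let $\mathbb Q_{\theta,V}$ be the following law of $(Z,X_{t_1},\dots,X_{t_n})$. The process $Z$ has its given distribution. Given $Z$, the increments of $X$ are independent centred Gaussian variables with variances
$$\int_{t_{k-1}}^{t_k}\frac{dt}{\tau_tF_V(\tau_t)} .$$
Weak convergence to this law is a standard homogenization result. To handle all measurable estimators, we need a stronger form.

**Lemma 4.10.** *As $h\to0$, the law of $(Z,X_{t_1},\dots,X_{t_n})$ under $(\theta,b_h)$ converges to $\mathbb Q_{\theta,V}$ on every Borel set.*

**Proof.** Put $\phi(y,\tau)=e^{-\tau V(y)}/\int_0^1e^{-\tau V}$. The function $\int_0^x\phi(y/h,\tau)\,dy-x$ and its first two $\tau$-derivatives are $O(h)$. Since $\langle\tau,W\rangle=0$, Itô's formula gives
$$X_t=\int_0^t\tau_s^{-1/2}\phi(X_s/h,\tau_s)\,dW_s+o_P(1).$$

The mean of $\phi^2/\tau$ under the density proportional to $e^{\tau V}$ on the circle is $1/(\tau F_V(\tau))$. So the equation
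$$(2\tau)^{-1}e^{-\tau V}(e^{\tau V}\chi')'=\phi^2/\tau-1/(\tau F_V(\tau))$$
has a periodic solution $\chi$, smooth in both variables. Itô's formula for $h^2\chi(X_t/h,\tau_t)$ shows that the bracket of the above martingale tends in probability to $\int_0^tds/(\tau_sF_V(\tau_s))$. The martingale central limit theorem, applied given $Z$, proves weak convergence.

We next use the method of Nash (1958). For $t>s$, let $p_t$ be the conditional density of $X_t$ given $Z$ and $X_s$. It is adapted, smooth and rapidly decreasing in $x$. It solves $\partial_tp=(2\tau_t)^{-1}(\pi(p/\pi)')'$, where $\pi=e^{\tau_tB}$ and $B=V(\cdot/h)$. Itô's formula gives
$$d\int\frac{p^2}\pi=-\frac1{\tau_t}\Big(\int\pi\,|(p/\pi)'|^2\Big)dt-\Big(\int\frac{Bp^2}\pi\Big)d\tau_t+\frac12\Big(\int\frac{B^2p^2}\pi\Big)d\langle\tau\rangle_t .$$
Apply Nash's inequality $\|f\|_{L^2}^6\le C\|f\|_{L^1}^4\|f'\|_{L^2}^2$ to $f=p/\pi$, and then Jensen's inequality. The function $y(t)=\mathbb E\int p_t^2/\pi$ satisfies $y'\le-cy^3+Cy$. Hence $y(t)\le C(t-s)^{-1/2}$, uniformly in $h$.

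The conditional density of the sample given $Z$ is a product of $n$ transition densities. Each factor, evaluated at the sample, thus has mean at most $C\sqrt n$. By Markov's inequality, for every Borel set $\mathcal E$ and every $m>0$,
$$\mathbb P_{\theta,b_h}(\mathcal E)\le m^n(\mathbb P_Z\otimes{\rm Leb})(\mathcal E)+Cn^{3/2}/m .$$
So the laws are uniformly absolutely continuous with respect to $\mathbb P_Z\otimes{\rm Leb}$. Approximating a Borel set by closed and open sets, and using weak convergence, proves the lemma. ∎

### 4.6 Proofs of main results

**Proof of Theorem 3.1.** It suffices to treat $q=1$. Work on the event where (6) and the conclusions of Lemmas 4.5, 4.7 and 4.8 hold, and where $\min_v\zeta_v>2\xi^2$. Its probability is at least $1-\epsilon-o(1)$. Constants may now depend on $\epsilon$, but not on $\xi$.

Since $\Lambda/M\le\Lambda\xi\gamma_n=o(\gamma_n)$, Lemma 4.5 shows that the point of $\Theta_n^*$ nearest to $\theta_0$ lies in $\mathcal C_n$, with $H=\bar H$. So $\mathcal C_n$ is not empty.

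Let $\theta$ be any point of $\mathcal C_n$, and let $H\in\mathcal H$ satisfy its constraint. Put
$$d=\|\theta-\theta_0\|_1,\qquad \beta=2\gamma_n+\Lambda\xi^2d .$$
Suppose that a design with $|s_0-t|\le\Delta$ is admissible for $\theta$. Then Lemma 4.5 and (6) give
$$|\bar H(U_t)-H(U_t^\theta)|\le\beta . \tag{15}$$

*Step 1: the direction of $\theta$.* By Lemma 4.7, with $v$ the normalization of $\theta-\theta^1\iota_1$, inequality (15) holds at every good $t\le\xi^2$.

Members of $\mathcal H$ are increasing bijections from $\mathbb R$ to $(0,\infty)$ with $H'(u)\ge e^u$. On compact sets, their derivatives of each order are bounded uniformly over $\mathcal H$. Hence $\chi=H^{-1}\circ\bar H$ satisfies $c\le\chi'\le C$ and $|\chi''|\le C$ on $\mathcal U$, and (15) implies $|U^\theta_t-\chi(U_t)|\le C\beta$.

Put $a_1=\chi'(U_0)$ and write
$$\theta=a_1\theta_0-\tfrac12a_0\iota_1+w,\qquad w^1=0 .$$
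Then $|a_0|\le C$, $\|w\|_0\le2S$ and $U^\theta=a_1U+a_0-2w^TZ$. For good $t\le\xi^2$, Taylor's formula and (6) give
$$|w^T(Z_t-Z_0)|\le C\beta+C\xi^2\log^2n\,\sup_{\mathcal U}|\chi''| .$$
By Lemma 4.8(i),
$$\|w\|_1\le\Lambda\big(\beta/\xi+\xi\sup_{\mathcal U}|\chi''|\big). \tag{16}$$
Since $\gamma_n\le\xi^2$ and $d\le2K$, this gives $\|w\|_1\le\Lambda\xi\le1/Q$.

*Step 2: a sharper bound on $w$.* We may now use Lemma 4.7 with $v=v_0$. So (15) holds at all the times in Lemma 4.8(ii), and therefore $|\bar H-H|\le C(\beta+d)$ on ${\rm supp}\,\nu$. Lemma 4.9, with slope one and shift zero, gives
$$\|\bar H-H\|\le e^{CD}(\beta+d).$$
We have $\chi-{\rm id}=H^{-1}\circ\bar H-H^{-1}\circ H$. By Cauchy's estimate and the chain rule, $\sup_{\mathcal U}|\chi''|\le e^{CD}(\beta+d)$. Now (16) yields
$$\|w\|_1\le e^{CD}(\beta/\xi+\xi d).$$

*Step 3: the scale and the intercept.* By (15),
$$|\bar H(u)-H(a_1u+a_0)|\le C(\beta+\|w\|_1)\qquad\text{on }{\rm supp}\,\nu .$$
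Lemma 4.9 and Step 2 give, for some $C_*=C_*(\epsilon,K,L,S)$,
$$d\le K|a_1-1|+|a_0|+\|w\|_1\le e^{C_*D}(\gamma_n/\xi+\xi d).$$
Take $\kappa=C_*+1$. Then $e^{C_*D}\xi\le e^{-D}\le1/2$, and so $d\le\gamma_n\xi^{-2}=n^{-1/2}\xi^{-9}$. ∎

**Proof of Theorem 3.2.** (i) Let $m=\lfloor D/5\rfloor$ and $\eta=n^{-1/2}e^{c_0m}$, where $c_0>0$ is chosen below. Consider the two points
$$\theta^{(0)}=\iota_2,\qquad \theta^{(1)}=\eta\iota_1+(1+\eta)\iota_2$$
of $\Theta_n$. Their inverse variances lie in $\mathcal T=\exp(\mathcal U)$. They satisfy $\tau^{(0)}_t=\phi(\tau_t^{(1)})$, where $\phi(\tau)=(e^{2\eta}\tau)^{1/(1+\eta)}$.

Put $a=L/(2m)$, and let $\mu_0$ be uniform on the lattice $\{ja:|j|\le m\}$. Write $\hat\mu(\tau)=\int e^{\tau y}\mu(dy)$. The function
$$f(\tau)=\eta^{-1}\Big\{\big(\phi(\tau)/\tau\big)^{1/2}\hat\mu_0(\phi(\tau))-\hat\mu_0(\tau)\Big\}$$
is holomorphic and bounded on a fixed complex neighbourhood of $\mathcal T$, uniformly in $m$ and in small $\eta$.

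The variable $z=2(\cosh(a\tau)-1)/a^2$ tends to $\tau^2$ locally uniformly. So $f/z$ is a bounded holomorphic function of $z$ on a fixed neighbourhood of a fixed interval containing $z(\mathcal T)$. By Bernstein's approximation theorem, its truncated Chebyshev expansion $P$ of degree $m-1$ satisfies
$$\sup_{\mathcal T}|f-zP(z)|\le Ce^{-2c_0m}$$
for some $c_0>0$ independent of $m$ and $\eta$. The coefficients of $P$ are at most $C^m$ in absolute value.

Now $z$ is the Laplace transform of the signed measure with masses $a^{-2},-2a^{-2},a^{-2}$ at $-a,0,a$. So $zP(z)$ is the Laplace transform of a symmetric signed measure $\vartheta$ on the lattice. It has total mass zero and total variation at most $(Cm^2)^m\le n^{2/5+o(1)}$. Since $\eta=n^{-1/2+o(1)}$, the measure $\mu_1=\mu_0+\eta\vartheta$ is a symmetric probability measure. On $\mathcal T$,
$$\frac{\tau\,\hat\mu_1(\tau)^2}{\phi(\tau)\,\hat\mu_0(\phi(\tau))^2}=1+O\big(n^{-1/2}e^{-c_0m}\big).$$

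For $l=0,1$, take a periodic step function whose values have distribution $\mu_l$. Smooth it and subtract its value at zero. We obtain $V_l$ with $|V_l|\le L$ and $|F_{V_l}-\hat\mu_l^2|\le1/n$ on $\mathcal T$.

Under $\mathbb Q_{\theta^{(0)},V_0}$ and $\mathbb Q_{\theta^{(1)},V_1}$, the conditional variances have ratios $1+O(n^{-1/2}e^{-c_0m})$. The Kullback–Leibler divergence is therefore $O(e^{-2c_0m})$, and the total variation distance tends to zero.

The two parameters differ by $\eta$ in each of the first two coordinates. So any estimator of either coordinate errs by at least $\eta/2$ with probability at least $1/2-o(1)$ under one of these laws. By Lemma 4.10, that probability is a limit of probabilities under drifts in $\mathcal B$. This proves (i) with $c_1=c_0/6$.

(ii) Fix a non-constant $V$ as in Section 4.5, and put $c_2=\frac14\log F_V(1)$. The Cauchy–Schwarz inequality gives $c_2>0$. The law $\mathbb Q_{0,V}$ is exactly the law of the data under $\theta_0=-2c_2\iota_1$ and $b=0$. Lemma 4.10 proves the claim.

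(iii) The first coordinate of the score that defines $\mathcal C_n^0$ is $\mathcal S_n(\theta)-1$, where
$$\mathcal S_n(\theta)=\sum_{k=1}^ne^{-2\theta^TZ_{t_{k-1}}}(X_{t_k}-X_{t_{k-1}})^2 .$$
For the same $V$, there is $c>0$ with $1/F_V\le1-2c$ on $\mathcal T$. Under $\mathbb Q_{\theta_0,V}$, given $Z$, the variable $\mathcal S_n(\theta_0)$ has mean at most $1-2c+o_P(1)$ and variance $O(1/n)$. So $\mathcal S_n(\theta_0)\le1-c$ with probability tending to one.

On this event, $\mathcal S_n(\theta)\le e^{2Kc_3}(1-c)\le1-c/2$ whenever $\|\theta-\theta_0\|_1\le c_3$, provided that $c_3$ is small. For large $n$, no such $\theta$ belongs to $\mathcal C_n^0$. Lemma 4.10 completes the proof. ∎

## References

Aronson, D. G. (1967). Bounds for the fundamental solution of a parabolic equation. *Bull. Amer. Math. Soc.* **73**, 890–896.

Auscher, P., McIntosh, A. and Tchamitchian, P. (1998). Heat kernels of second order complex elliptic operators and applications. *J. Funct. Anal.* **152**, 22–73.

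Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297–331.

Fujimori, K. and Nishiyama, Y. (2016). The Dantzig selector for diffusion processes with covariates. arXiv:1611.10011.

Genon-Catalot, V. and Jacod, J. (1993). On the estimation of the diffusion coefficient for multi-dimensional diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29**, 119–151.

Hyeon, C. and Thirumalai, D. (2003). Can energy landscape roughness of proteins and RNA be measured by using mechanical unfolding experiments? *Proc. Natl. Acad. Sci. USA* **100**, 10249–10253.

Jacod, J. and Reiss, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* **42**, 1131–1144.

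Lifson, S. and Jackson, J. L. (1962). On the self-diffusion of ions in a polyelectrolyte solution. *J. Chem. Phys.* **36**, 2410–2414.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80**, 931–954.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* **5**(4), 3–66.

Pavliotis, G. A. and Stuart, A. M. (2007). Parameter estimation for multiscale diffusions. *J. Stat. Phys.* **127**, 741–781.

Uchida, M. and Yoshida, N. (2013). Quasi likelihood analysis of volatility and nondegeneracy of statistical random field. *Stochastic Process. Appl.* **123**, 2851–2876.

Zvonkin, A. K. (1974). A transformation of the phase space of a diffusion process that removes the drift. *Math. USSR-Sb.* **22**, 129–149.

Zwanzig, R. (1988). Diffusion in a rough potential. *Proc. Natl. Acad. Sci. USA* **85**, 2029–2030.
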